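# SUPERLINEAR MULTIPLIER ESTIMATION FOR SINGULAR ANALYTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Multiplier methods with a fixed penalty parameter are studied for singular equality constrained problems. Mårtensson's method of linearizing the multiplier function is shown to fail on a polynomial example, for every value of the parameter. We instead interpolate all the multipliers computed so far. Assume that the data are real analytic, that the constraint gradients are independent on the feasible set, that the initial point lies in a suitable compact level set, and that the parameter exceeds a threshold. Then the outer iterates converge to a Karush–Kuhn–Tucker point with R-order greater than one. No convexity or second-order condition is needed, and the limit need not be isolated. If derivatives of the multiplier function are also interpolated, the guaranteed order depends only on two measures of the singularity, and not on the size of the problem.

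## 1. INTRODUCTION.

We consider minimization of $f(u)$, $u\in R^n$, subject to $m$ constraints $g(u)=0$.

The method of multipliers of Hestenes [2] and Powell [3] minimizes $f+\lambda^Tg+cg^Tg$ for a sequence of constant vectors $\lambda$. Fletcher [4] and Mårtensson [1] let the multiplier depend on $u$, and obtain the generalized Lagrangian

$$H(u,c)=f(u)+\mu^T(u)g(u)+cg^T(u)g(u).$$

Mårtensson pays particular attention to *singular* problems, where the Hessian of the Lagrangian is degenerate on the tangent space of the constraints. Since $\mu$ is expensive to evaluate, he also proposes to replace it by its linearization at the latest iterate. This is his "second order algorithm II", and its convergence is discussed only for linear-quadratic problems.

The two parts of his paper suggest a question. Can a method that only *samples* the multiplier function, once for each subproblem, converge superlinearly on singular nonlinear problems with $c$ fixed?

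For algorithm II the answer is no, as Example 1 shows. We prove that it becomes yes if the old samples are kept. Under the assumptions A1–A3 below, with $c$ large and a starting point in the level set specified in Section 5, Theorem 4 gives

$$|u_k-u^*|\le \exp(-t^k)\quad\text{for some } t>1\text{ and all large }k,$$

where $u^*$ is a Karush–Kuhn–Tucker (KKT) point. Hence accuracy $\varepsilon$ requires $O(\log\log(1/\varepsilon))$ evaluations of $\mu$. The algorithm is not told how singular the problem is, and it takes no steps to improve the geometry of the sample points. The order refers to outer iterations in exact arithmetic.

The local theory of multiplier methods assumes second-order sufficiency [5], [6], or a noncritical multiplier [7]. With independent constraint gradients, either assumption excludes singular problems. Without such assumptions, Grapiglia and Yuan [8] bound the number of outer iterations by $O(\log(1/\varepsilon))$, provided that the penalty parameters happen to stay bounded. Xie and Wright [9] obtain bounds polynomial in $1/\varepsilon$. El Bourkhissi and Necoara [10] derive rates from the Łojasiewicz inequality, which are sublinear for exponents above $1/2$. In unconstrained minimization, superlinear convergence to a flat minimum can be obtained from models whose order is chosen to match its growth, see e.g. [11]. We know of no multiplier method with fixed $c$ that has been shown to converge superlinearly on the whole class treated here.

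Three ideas are borrowed. Ullmann, Ehring, Herkert and Haasdonk [12] use Hermite kernel interpolation and its error bound to control an inner minimization, and prove convergence to a stationary point. DeVore, Petrova and Wojtaszczyk [13] and Wenzel, Santin and Haasdonk [14] estimate products of interpolation errors by determinants, which gives algebraic or singly exponential rates on a fixed set. Our proof that the iterates converge follows Absil, Mahony and Andrews [15]. The new point is that the interpolation error also determines how tightly the iterates cluster. This turns the determinant estimate into a recurrence for the logarithms of the errors.

Section 2 collects assumptions and known facts. Interpolated multiplier functions are analysed in Section 3, and examples are given in Section 4. Section 5 contains the algorithms and the convergence theorems.

## 2. ASSUMPTIONS AND KNOWN RESULTS.

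Let $\Omega=[-1,1]^n$ and $M=\{u\in\Omega: g(u)=0\}$. We assume throughout:

**A1.** $f$ and $g$ are real analytic in a neighbourhood of $\Omega$.

**A2.** $M$ is not empty, and the Jacobian $g_u$ has rank $m$ on $M$.

**A3.** There is a number $b>f^*=\min_M f$ such that $f>b$ on $M\cap\partial\Omega$.

After a change of origin and scale, A3 holds if the feasible set is compact, or if $f$ is coercive on it. It also holds for a small cube around a strict local minimum.

We use the multiplier function of [1, Example 3],

$$\mu(u)=-(g_ug_u^T+g^Tg\,I_m)^{-1}g_u\nabla f .$$

By A2 it is analytic in a neighbourhood of $\Omega$. The KKT residual is

$$r(u)=|g(u)|+\min_\lambda|\nabla f(u)+g_u^T(u)\lambda| .$$

It is locally Lipschitz where $g_u$ has rank $m$. The letters $C$ and $\gamma$ denote positive constants, independent of the iteration number, whose values may change.

<u>Lemma 1</u> (Łojasiewicz [17])

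Let $u^*$ be a KKT point in the interior of $\Omega$. There is an integer $\ell\ge1$ such that, for feasible $w$ near $u^*$,

$$|f(w)-f(u^*)|\le C\,r(w)^{1+1/\ell}. \tag{1}$$

If $u^*$ is a strict local minimum, there is also an integer $p\ge 1$ such that $f(w)-f(u^*)\ge\gamma|w-u^*|^{2p}$ for these $w$.

We call the least such $\ell$ the *exponent* of $u^*$. Let $L=f+\lambda^Tg$ and $\lambda^*=\mu(u^*)$. The *corank* $\kappa$ of $u^*$ is the nullity of the quadratic form $L_{uu}(u^*,\lambda^*)$ restricted to $\ker g_u(u^*)$. If $\kappa=0$, then $\ell=1$.

Next we fix a space for interpolation. With $T_j$ the Chebyshev polynomials, let $\mathcal H$ be the Hilbert space with reproducing kernel

$$K(u,v)=\prod_{i=1}^n\ \sum_{j\ge0}e^{-\sqrt j}\,T_j(u^i)T_j(v^i).$$

A function with Chebyshev coefficients $h_\alpha$ has squared norm $\sum_\alpha h_\alpha^2\exp(\sum_i\sqrt{\alpha_i})$. Put $\Phi(u)=K(u,\cdot)$, so that $h(u)=\langle h,\Phi(u)\rangle$.

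<u>Lemma 2</u>

The map $\Phi:\Omega\to\mathcal H$ is infinitely differentiable, and $\mathcal H$ contains every function analytic in a neighbourhood of $\Omega$.

The first statement follows from Markov's inequality $|T_j^{(i)}|\le j^{2i}$ on $[-1,1]$. The second follows from the geometric decay of the Chebyshev coefficients of an analytic function.

## 3. INTERPOLATED MULTIPLIER FUNCTIONS.

Let $u_0,u_1,\dots$ be any points of $\Omega$, called nodes, and fix $q\in\{0,1\}$.

<u>Definition 1</u>

Let $W_k$ be the span of the derivatives of $\Phi$ of order at most $q$ at $u_0,\dots,u_k$. Let $Q_k$ be the orthogonal projection on $W_k^\perp$. The *interpolated multiplier function* $\mu_k$ is the componentwise orthogonal projection of $\mu$ on $W_k$. We put

$$P_k(u)=\|Q_k\Phi(u)\|,\qquad \varepsilon_k=P_{k-1}(u_k).$$

Thus $\mu_k$ is the function of least norm that agrees with $\mu$ at the nodes, together with its first derivatives if $q=1$. Both $\mu_k$ and $P_k^2$ are obtained from a linear system with the Gram matrix of the kernel.

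Each derivative of $\mu_k$ and of $P_k^2$ is bounded on $\Omega$ independently of the nodes, since projections have norm at most one. From $\mu^i(u)-\mu_k^i(u)=\langle\mu^i,Q_k\Phi(u)\rangle$ and from differentiation of $P_k^2$ we get

$$|\mu-\mu_k|\le CP_k,\qquad |\nabla P_k^2|\le 2P_k\|Q_k\Phi_u\|\le CP_k. \tag{2}$$

Taylor's formula at a node $u_j$, $j\le k$, gives

$$P_k(u)\le C|u-u_j|^{q+1},\qquad\text{and}\qquad \|Q_k\Phi_u(u)\|\le C|u-u_j|\ \text{ if } q=1. \tag{3}$$

Since $\Omega$ is compact, $\min_{j<k}|u_k-u_j|\to0$. Therefore $\varepsilon_k\to0$ for every sequence of nodes. Finally, $P_k$ vanishes only at the nodes, because the polynomial $\prod_{j\le k}|u-u_j|^2$ belongs to $W_k^\perp$.

<u>Definition 2</u>

For $\beta\in\{0,1\}$, put

$$F_k(u)=f(u)+\mu_k^T(u)g(u)+cg^T(u)g(u)+\beta P_k^2(u),$$

$$D_k(u)=|\nabla F_k(u)|+P_k(u).$$

Notice that $F_k(u_k)=H(u_k,c)$.

<u>Theorem 1</u>

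There are a number $c_0$ and a compact set $U$ in the interior of $\Omega$, on which $g_u$ has rank $m$, such that the following holds for all $c\ge c_0$ and all nodes.

i) If $u\in\Omega$ and $F_k(u)\le b$, then $u\in U$.

ii) On $U$ we have $c|g|\le CD_k$ and $r\le CD_k$, with $C$ independent of $c$.

iii) If $\beta=1$, $u\in U$ and $|\nabla F_k(u)|\le P_k(u)$, then $H(u,c)\le F_k(u)$.

Proof: Let $\Lambda$ be a bound for all $|\mu_k|$. The compact sets

$$U_c=\{u\in\Omega: f-\Lambda|g|+c|g|^2\le b\}$$

decrease with $c$, and their intersection is $\{u\in M:f\le b\}$. By A2 and A3, one of them consists of interior points where $g_u$ has rank $m$. Take this set as $U$. Then i) holds for all larger $c$.

The gradient of $F_k$ is

$$\nabla F_k=\nabla f+g_u^T(\mu_k+2cg)+(\mu_k)_u^Tg+\beta\nabla P_k^2. \tag{4}$$

Introduce $A=(g_ug_u^T+g^Tg\,I_m)^{-1}g_u$ and $B=Ag_u^T$. On $U$ the matrix $B$ is uniformly positive definite, and $\|I_m-B\|\le C|g|$. Multiply (4) by $A$ and use $A\nabla f=-\mu$. This yields

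$$2cBg=(\mu-\mu_k)+(I_m-B)\mu_k-A(\mu_k)_u^Tg+A(\nabla F_k-\beta\nabla P_k^2).$$

By (2), $(2c\gamma-C)|g|\le CD_k$. The first part of ii) follows for large $c$. The second follows from (4), by taking $\lambda=\mu_k+2cg$ in the definition of $r$.

In case iii) we have $D_k\le2P_k$, and so

$$F_k-H=P_k^2-(\mu-\mu_k)^Tg\ge(1-C/c)P_k^2\ge0$$

for large $c$. ∎

From now on $c\ge c_0$ is fixed, and constants may depend on it. The next theorem shows that all the $F_k$ satisfy one Łojasiewicz inequality, with a common reference value.

<u>Theorem 2</u>

If $u\in U$ and $|g(u)|$ is small enough, there is $w\in M$ with

$$|u-w|\le C|g(u)|,\qquad |F_k(u)-f(w)|\le CD_k(u)^2. \tag{5}$$

If $u^*\in U$ is a KKT point with exponent $\ell$, there is a ball around $u^*$, independent of the nodes, in which

$$|F_k(u)-f(u^*)|\le CD_k(u)^{1+1/\ell},\qquad u\in U. \tag{6}$$

Proof: Let $w$ be a nearest feasible point. The first inequality in (5) follows from the implicit function theorem and the compactness of $M\cap U$. Consequently $r(w)\le Cr(u)$.

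At a feasible point, $\mu$ is the least squares multiplier. Hence $|\nabla H(w,c)|=r(w)$ and $H(w,c)=f(w)$, and

$$|H(u,c)-f(w)|\le r(w)|u-w|+C|u-w|^2\le Cr(u)^2.$$

Moreover $|F_k-H|\le CP_k|g|+P_k^2$. Now Theorem 1 ii) gives (5). Since $D_k$ is bounded and $1+1/\ell\le2$, (6) follows from (5) and (1). ∎

We now turn to the rate at which $\varepsilon_k$ tends to zero.

<u>Lemma 3</u>

Let $\psi_k$ be vectors in a Hilbert space, and let $\varepsilon_k$ be positive numbers tending to zero. Let $0=w_0\le w_1\le\dots$, with $w_i=O(i)$. Assume that

i) the distance from $\psi_k$ to the span of its predecessors is at least $\gamma\varepsilon_k$,

ii) there are vectors $a_i$ and scalars $\xi_{ki}$ such that, for every $N$,

$$|\xi_{ki}|\le C_N\varepsilon_k^{w_i}\quad(i<N),\qquad \Big\|\psi_k-\sum_{i<N}\xi_{ki}a_i\Big\|\le C_N\varepsilon_k^{w_N}.$$

Let $\eta_k$ be the $k$th largest of the numbers $\varepsilon_j$. If $t>1$ and

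$$\sum_{i\ge1}(w_i-w_{i-1})t^{-i}>1, \tag{7}$$

then $\eta_k\le\exp(-\gamma t^k)$ for all large $k$.

Proof: After discarding finitely many terms, we may assume $\varepsilon_k\le1$. The numbers $h_k=-\log\eta_k$ are then nonnegative, nondecreasing and unbounded. Put

$$B_j=\sum_{i=0}^j(1-w_i)t^{j-i}.$$

We have $B_0=1$. By (7),

$$(1-t^{-1})\sum_{i\ge0}(1-w_i)t^{-i}=1-\sum_{i\ge1}(w_i-w_{i-1})t^{-i}<0 .$$

Hence there is a first index $N\ge1$ with $B_N\le0$.

Select the $N+1$ vectors that correspond to $\eta_{k-N},\dots,\eta_k$, and let $V$ be the norm of their exterior product. Gram–Schmidt orthogonalization in the original order, together with i), gives

$$V\ge\gamma\prod_{i=0}^N\eta_{k-i}.$$

For an upper bound, decompose each vector as in ii). Give the term $\xi a_i$ the label $i$, and the remainder the label $N$. Then expand the exterior product.

A term in which a label below $N$ occurs twice is zero. In every other term the labels, in increasing order, are at least $0,1,\dots,N$. The bound for such a term is largest when the smallest $\eta$ receives the smallest exponent, the next smallest the next exponent, and so on. Thus

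$$V\le C\prod_{i=0}^N\eta_{k-i}^{\,w_i}.$$

Comparison of the two bounds gives

$$\sum_{i=0}^N(1-w_i)h_{k-i}\ge-C .$$

Now put $S_k=\sum_{i<N}B_ih_{k-i}$. Since $B_i=tB_{i-1}+1-w_i$,

$$S_k-tS_{k-1}=\sum_{i=0}^N(1-w_i)h_{k-i}-B_Nh_{k-N}\ge-C.$$

The coefficients $B_0,\dots,B_{N-1}$ are positive, so $S_k\to\infty$. Therefore $S_k-C/(t-1)$ is eventually positive, and from then on it grows at least by the factor $t$ in each step. Finally $h_k\ge S_k/\sum_{i<N}B_i$. ∎

<u>Definition 3</u>

Let $N_d(\nu)=\binom{\nu+d-1}{\nu}$, the number of monomials of degree less than $d$ in $\nu$ variables. The numbers $\tau_0(n,\ell)>1$ and $\tau_1(\kappa,\ell)>1$ are the unique roots of

$$\sum_{d=1}^{\infty}\tau_0^{-N_d(n)}=\ell,\qquad\qquad \sum_{d=1}^{2\ell}\tau_1^{-N_d(\kappa)}=\ell .$$

In particular $\tau_1\ge2^{1/N_{2\ell}(\kappa)}$.

<u>Theorem 3</u>

Let $u^*$ be an interior point of $\Omega$, let $\ell\ge1$ be an integer, and let $I$ be an infinite set of indices such that

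$$\varepsilon_k>0,\qquad |u_k-u^*|\le C\varepsilon_k^{1/\ell},\qquad k\in I.$$

Let $\eta_k$ be the $k$th largest of the $\varepsilon_j$, $j\in I$.

i) If $1<t<\tau_0(n,\ell)$, then $\eta_k\le\exp(-t^k)$ for large $k$.

ii) Suppose also that $q=1$, that $I$ contains all large $k$, that $u^*$ is a KKT point of corank $\kappa$, and that $r(u_k)\le C\varepsilon_k$. Then the same bound holds for $1<t<\tau_1(\kappa,\ell)$.

Proof: The constant $\gamma$ in Lemma 3 can be removed by applying the lemma with a slightly larger $t$. It is therefore enough to verify its hypotheses.

For i), take $\psi_k=\Phi(u_k)$, $k\in I$. The distance from $\psi_k$ to the span of its predecessors is at least $\varepsilon_k$. Expand $\Phi$ by Taylor's formula at $u^*$, listing the monomials by increasing degree and numbering them from zero. Hypothesis ii) of the lemma holds with $w_i$ equal to the degree of monomial number $i$, divided by $\ell$. These weights jump by $1/\ell$ at $i=N_d(n)$, $d\ge1$. So (7) holds for $t<\tau_0$.

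For ii), we first move the nodes to a manifold of dimension $\kappa$. Near $u^*$ choose a smooth matrix $Z(u)$ whose columns form an orthonormal basis of $\ker g_u(u)$, and put

$$R(u)=\big(g(u),\,Z^T(u)\nabla f(u)\big)\in R^n .$$

Then $|R|\le r$. The second block equals $Z^T\nabla_uL(u,\lambda^*)$, and so

$$R_u(u^*)y=(g_uy,\ Z^TL_{uu}y).$$

This map has rank $n-\kappa$. Select $n-\kappa$ components $\tilde R$ of $R$ with independent gradients. Complete them to local coordinates $(z,\tilde R)$, where $z\in R^\kappa$ and $z(u^*)=0$. Denote by $\chi(z)$ the point with coordinates $(z,0)$. With $z_k=z(u_k)$ and $v_k=\chi(z_k)$, we have for large $k$

$$|v_k-u_k|\le C\varepsilon_k,\qquad |z_k|\le C\varepsilon_k^{1/\ell}.$$

Now take

$$\psi_k=\Phi(u_k)+\Phi_u(u_k)(v_k-u_k).$$

Since $q=1$, this vector belongs to $W_k$, and its predecessors belong to $W_{k-1}$. By (3),

$$\|Q_{k-1}\psi_k\|\ge\varepsilon_k-C|u_k-u_{k-1}|\,\varepsilon_k\ge\varepsilon_k/2$$

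for large $k$. On the other hand $\psi_k=\Phi(\chi(z_k))+O(\varepsilon_k^2)$. Taylor's formula for $\Phi\circ\chi$ then gives

$$\psi_k=\sum_{|\alpha|<2\ell}z_k^\alpha a_\alpha+O(\varepsilon_k^2)$$

with fixed vectors $a_\alpha$. Give these monomials the weights $|\alpha|/\ell$, and continue the list with zero vectors of weight 2. The weights jump by $1/\ell$ at $N_d(\kappa)$, $d=1,\dots,2\ell$. So (7) holds for $t<\tau_1$. ∎

## 4. EXAMPLES.

<u>Example 1</u>

Let $u=(x,y)$, and minimize

$$f=x^6+x^2y\qquad\text{subject to}\qquad g=y=0 .$$

The assumptions A1–A3 hold. The origin is the only KKT point and is the global minimum, with $\kappa=1$ and $\ell=5$.

The least squares multiplier is $-x^2$. With this multiplier function and any penalty coefficient $c>0$, algorithm II of [1] minimizes

$$x^6+(x-x_k)^2y+cy^2 .$$

At a local minimum, $x$ must be a local minimum of $x^6-(x-x_k)^4/(4c)$. Hence

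$$(x-x_k)^3=6cx^5,\qquad (x-x_k)^2\le10cx^4 .$$

If $x=0$, then $x_k=0$, and $x$ is a strict local maximum. Otherwise the two relations give $x^2\ge 9/(250c)$. Thus every local minimum of every subproblem stays a fixed distance from the solution, whatever the starting point.

There is also a duality gap for every multiplier $\alpha_0+\alpha_1x$, and in particular for constant multipliers. Let $c\ge1$ and $\rho^2=1/(32c)$. The second difference of $x^2+\alpha_0+\alpha_1x$ at the points $-\rho,0,\rho$ is $2\rho^2$, so its modulus is at least $\rho^2/2$ at one of them. There, with $y=\pm\rho^2/(4c)$ of suitable sign,

$$f+(\alpha_0+\alpha_1x)g+cg^2\le\rho^6-\frac{\rho^4}{16c}=-(32c)^{-3}<f^* .$$

By contrast, Theorem 4 below gives convergence with order at least $\tau_1(1,5)\approx1.15$.

<u>Example 2</u>

The problem of minimizing $x^2$ subject to $x\ge0$ violates strict complementarity. With a slack variable, as in [1], the constraint becomes $x-y^2=0$, and $f=y^4$ on the feasible set. Then $\kappa=1$, $\ell=3$ and $\tau_1\approx1.24$. Adding any number of separate nonsingular variables and constraints leaves $\tau_1$ unchanged.

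<u>Example 3</u>

Minimize $x^2z^2$ on the sphere $x^2+y^2+z^2=1/4$. The solutions form two crossing circles, so they are not isolated and do not form a manifold. At a crossing, $\kappa=2$, $\ell=3$ and $\tau_1\approx1.10$.

## 5. ALGORITHMS AND COMPUTATIONAL ASPECTS.

### Descent Methods.

We take $\beta=1$. The subproblems may be treated by any descent method that stays in $\Omega$ and has the following two properties. First, each step $v\to v^+$ satisfies

$$F_k(v)-F_k(v^+)\ge\sigma|\nabla F_k(v)|\,|v^+-v|, \tag{8}$$

with $\sigma>0$ independent of $k$. Second, $\liminf|\nabla F_k|=0$ if the method is run indefinitely on one subproblem.

Inequality (8) follows from the Armijo rule and a uniform angle condition. Steepest descent with a small fixed step length has all the required properties. Indeed, the first two derivatives of $F_k$ are bounded uniformly in $k$, and $U$ has positive distance from $\partial\Omega$.

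<u>Descent algorithm:</u>

a) Fix $c\ge c_0$. Choose $u_0\in\Omega$ with $H(u_0,c)\le b$, for instance a feasible point with $f(u_0)\le b$. Set $k=0$.

b) If $r(u_k)=0$, stop. Otherwise evaluate $\mu(u_k)$, and also $\mu_u(u_k)$ if $q=1$. Form $F_k$.

c) Apply the descent method to $F_k$, starting at $u_k$. Let $u_{k+1}$ be the first point at which $|\nabla F_k|\le P_k$.

d) Increase $k$ by one and return to b).

<u>Theorem 4</u>

Assume A1–A3. Every execution of stage c) is finite. Either the algorithm stops at a KKT point, or $u_k$ converges to a KKT point $u^*$. In the latter case, let $\ell$ and $\kappa$ be the exponent and the corank of $u^*$.

i) The R-order is at least $\tau_0(n,\ell)>1$. That is, $|u_k-u^*|\le\exp(-t^k)$ for each $t\in(1,\tau_0)$ and all large $k$.

ii) If $q=1$, the R-order is also at least $\tau_1(\kappa,\ell)>1$.

iii) If $q=1$ and $\ell=1$, then $|u_{k+1}-u^*|\le C|u_k-u^*|^2$ for large $k$.

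Proof: This is done in three steps.

*The algorithm is well defined.* By (8), $F_k$ does not increase during stage c). By Theorem 1 iii),

$$F_{k+1}(u_{k+1})=H(u_{k+1},c)\le F_k(u_{k+1}). \tag{9}$$

By induction all values are at most $b$, and all points lie in $U$.

Suppose that $D_k(v)=0$ at some $v\in U$. Then $v$ is one of the nodes $u_0,\dots,u_k$, and $r(v)=0$ by Theorem 1 ii). The algorithm would already have stopped. Thus $D_k$ has a positive minimum on $U$.

At a point that is not accepted in stage c), $D_k<2|\nabla F_k|$. The second property of the descent method therefore makes the stage finite. At least one step is taken, since $P_k(u_k)=0$. At the accepted point $D_k\le2P_k$, whence

$$\varepsilon_{k+1}>0,\qquad r(u_{k+1})\le C\varepsilon_{k+1}. \tag{10}$$

*The iterates converge.* Suppose that the algorithm does not stop. Number all inner steps consecutively, so that step $i$ leads from $v_i$ to $v_{i+1}$ in subproblem $k(i)$. Put

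$$\varphi_i=F_{k(i)}(v_i),\qquad G_i=|\nabla F_{k(i)}(v_i)|>0 .$$

By (8) and (9),

$$\varphi_i-\varphi_{i+1}\ge\sigma G_i|v_{i+1}-v_i|. \tag{11}$$

Let $u^*$ be an accumulation point of the $u_k$. Since $\varepsilon_k\to0$, (10) shows that it is a KKT point. The numbers $H(u_k,c)$ form a subsequence of the $\varphi_i$. Hence $\delta_i=\varphi_i-f(u^*)$ decreases to zero.

Put $\theta=1/(\ell+1)$. If $v_i$ is in the ball of Theorem 2, then (6) and $D_{k(i)}(v_i)<2G_i$ give $\delta_i^{1-\theta}\le CG_i$. For $\delta_i>0$, concavity and (11) now yield

$$\delta_i^\theta-\delta_{i+1}^\theta\ge\theta\,\delta_i^{\theta-1}(\delta_i-\delta_{i+1})\ge\gamma|v_{i+1}-v_i| .$$

If $\delta_i=0$, the two extreme members vanish by (11).

Choose $i$ such that $|v_i-u^*|+\delta_i^\theta/\gamma$ is less than the radius of the ball. Summation shows inductively that all later points remain in the ball, and that their path has finite length. Thus $v_i\to u^*$, and $|v_i-u^*|\le C\delta_i^\theta$ for large $i$.

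For large $j$ and all $k\ge j$, (9) and (6) give

$$H(u_k,c)-f(u^*)\le F_{j-1}(u_j)-f(u^*)\le C\varepsilon_j^{1+1/\ell}.$$

Consequently there is $k_0$ such that

$$|u_k-u^*|\le C\min_{k_0\le j\le k}\varepsilon_j^{1/\ell},\qquad k\ge k_0. \tag{12}$$

*The order.* By (10) and (12), Theorem 3 applies with $I=\{k\ge k_0\}$. The smallest of $\varepsilon_{k_0},\dots,\varepsilon_k$ is at most $\eta_{k-k_0+1}$. Inserting this in (12), and decreasing $t$ slightly to absorb the constants, we get i) and ii).

In case iii), (12) and (3) give

$$|u_{k+1}-u^*|\le C\varepsilon_{k+1}\le C|u_{k+1}-u^*|^2+C|u_k-u^*|^2 .$$

The first term on the right can be absorbed for large $k$. ∎

<u>Corollary</u>

Let the inner method be steepest descent with a small fixed step length. For each run, a point with $r\le\varepsilon$ is reached after $O(\varepsilon^{-2})$ inner steps in all, and $O(\log\log(1/\varepsilon))$ evaluations of $\mu$.

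Proof: Each inner step decreases $\varphi_i$ by at least $\gamma G_i^2$. By Theorem 1 ii) this is at least $\gamma r(v_i)^2$, and $\varphi_i$ is bounded below. This gives the first bound. The second follows from Theorem 4, since $r(u_k)\le C|u_k-u^*|$. ∎

For $q=0$ no second derivatives of $f$ or $g$ are used, and linear systems involving $g_u$ are solved only at the outer iterates. Direct minimization of $H$ requires such a system at every step.

For $\ell=1$, the number $\tau_0$ exceeds the positive root of $\tau^{n+1}=\tau^n+1$. That root is the classical order bound for the sequential secant method, whose proof requires the iterates to remain uniformly in general position [16].

It is worth checking that the order really deteriorates with $\ell$. Take $f=x^{\ell+1}$ and $g=y$, with $\ell\ge3$ odd. Use $q=1$ and steepest descent with a small fixed step length, and start at $(x_0,0)$ with $x_0\neq0$ small. We claim that the R-order is at most $1+2/\ell$.

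Here $\mu=0$. By symmetry in $y$, all iterates lie on $y=0$. Since the values decrease, $|x|\le|x_k|\le|x_0|$ during subproblem $k$. Then (2) and (3) give $|\nabla P_k^2|\le P_k/2$. At any point from which a step is taken, it follows that

$$P_k<|\nabla F_k|<2(\ell+1)|x|^\ell .$$

Each step therefore changes $x$ by at most $|x|/2$, and the run is infinite.

Let $x$ be the last such point in subproblem $k$. Either $|x|\ge|x_k|/2$, or $|x-x_j|\ge|x_j|/2$ for all $j\le k$. The polynomial $\prod_{j\le k}(x-x_j)^2$ belongs to $W_k^\perp$ and has norm at most $C^{k+1}$. So in the second case $P_k\ge C^{-k-1}\prod_{j\le k}x_j^2$. With $h_k=-\log|x_k|$, we obtain

$$h_{k+1}\le\max\Big\{h_k+\log4,\ \ \frac2\ell\sum_{j\le k}h_j+C(k+1)\Big\}.$$

By induction $h_k=O(t^k)$ for every $t>1+2/\ell$, which proves the claim. Theorem 4 guarantees the order $2^{1/(2\ell)}>1+\log 2/(2\ell)$. Thus, for corank one, the guaranteed excess $\tau_1-1$ is correct for this algorithm up to a constant factor.

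### Global Minimization of the Subproblems.

If the subproblems can be minimized globally, the term $P_k^2$ may be omitted. The duality gap of Example 1 is then closed without increasing $c$.

<u>Global algorithm:</u>

a) Fix $c\ge c_0$ and $\beta=0$. Choose any $u_0\in\Omega$, and set $k=0$.

b) Form $F_k$. Let $u_{k+1}$ minimize $F_k$ on $\Omega$, and put $d_k=F_k(u_{k+1})$.

c) If $g(u_{k+1})=0$, stop. Otherwise increase $k$ by one and return to b).

<u>Theorem 5</u>

Assume A1–A3. Then $d_k\le f^*$, and if the algorithm stops, it does so at a global minimum on $M$. Otherwise $d_k\to f^*$, and every accumulation point of the $u_k$ is a global minimum on $M$. If there are finitely many global minima, the number of indices with $f^*-d_k>\varepsilon$ is $O(\log\log(1/\varepsilon))$.

Proof: Since $F_k=f$ on $M$, we have $d_k\le f^*<b$. This proves the statement on stopping. It also shows that $u_{k+1}\in U$ is an interior minimum, so that $D_k(u_{k+1})=\varepsilon_{k+1}$. If the algorithm does not stop, Theorem 1 ii) gives

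$$0<|g(u_{k+1})|\le C\varepsilon_{k+1}\to0 .$$

By (5), for large $k$ there are points $w_{k+1}\in M$ with

$$|u_{k+1}-w_{k+1}|\le C\varepsilon_{k+1},\qquad d_k\le f^*\le f(w_{k+1})\le d_k+C\varepsilon_{k+1}^2 .$$

This proves the convergence statements.

Now suppose that there are finitely many global minima. All but finitely many iterates lie in small disjoint balls around them. In the ball around $u^*$, Lemma 1 gives $|w_k-u^*|^{2p}\le C\varepsilon_k^2$, and hence $|u_k-u^*|\le C\varepsilon_k^{1/p}$. Apply Theorem 3 i), with $p$ in place of $\ell$, to each ball that is visited infinitely often. Each such ball contains only $O(\log\log(1/\varepsilon))$ iterates with $C\varepsilon_k^2>\varepsilon$. ∎

All these results are asymptotic, with constants that depend on the problem and the run. The Hessians of the $F_k$ remain bounded. However, the Gram matrices of the kernel become ill-conditioned as the nodes cluster, and rounding errors have not been analysed here. Whether $\tau_0$ and $\tau_1$ are the best possible orders remains open.
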